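# The Price of Independent Estimators in Parallel Streaming Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to count triangles in a graph stream in parallel is to run many small independent estimators and aggregate them. The algorithm of Tangwongsan, Pavan, and Tirthapura uses $O(Lm\Delta/\tau)$ such estimators on a graph with $m$ edges, $\tau$ triangles, and maximum degree $\Delta$, where $L=\varepsilon^{-2}\ln(1/\delta)$. Later sequential algorithms remove the factor $\Delta$ when the triangles are vertex-disjoint.

We show that small independent estimators cannot remove it, however they are designed or aggregated. For small $\varepsilon$ and $\delta$, $\tau$ at most a small multiple of $m$, and $4\le\Delta\le\min\{m/\tau,\sqrt{\tau/L}\}$, a scheme of $b$-bit estimators without shared randomness needs $\Omega(Lm\Delta/(\tau b^2))$ of them, even for vertex-disjoint triangles. Up to logarithms, the total memory can be the square of the sequential optimum. We also exhibit graph classes on which $p$ independent processors need $\tilde\Theta(\sqrt p)$ times the memory of one, for constant accuracy and a polynomial range of $p$.

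## 1 Introduction

Triangle counts are a basic statistic of large networks, and such networks often arrive as streams too fast for one core. The usual response is repetition: design a coarse estimator that fits in a few words, run independent copies, and combine them. Tangwongsan, Pavan, and Tirthapura [TPT13] showed how efficient this design can be. Their algorithm updates

$$r=O(Lm\Delta/\tau),\qquad L=\varepsilon^{-2}\ln(1/\delta),$$

independent neighborhood-sampling estimators [PTTW13] on a batch of $s$ edges at the cost of sorting $r+s$ items. It returns an $(\varepsilon,\delta)$-approximation: an estimate with relative error at most $\varepsilon$, except with probability $\delta$.

Both the memory and the batch cost depend on $r$, and there is reason to hope that $r$ can be reduced. The known graphs that force the factor $\Delta$ have about $\Delta$ triangles on one edge [BOV13]. When triangles are vertex-disjoint, the algorithm of Jayaram and Kallaugher [JK21] needs only $\tilde O(Lm/\tau)$ bits, whatever the degrees. *Can a better coarse estimator, or a better way of combining estimators, bring the same saving to the parallel design?* We show that over a wide range of parameters it cannot.

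**Two Arguments That Fall Short.** One could view $r$ estimators of $b$ bits as a single algorithm with $rb$ bits and apply a streaming lower bound. This can never exceed the upper bound of [JK21].

One could instead bound what a single estimator learns and multiply by $r$. But information does not add up in this way. Two estimators that each hold one edge of a wedge together hold the wedge, and an aggregator that inspects their states can use it (Proposition 5.4). Moreover, no fixed input distribution can capture the cost of independence, because against a fixed distribution the best shared seed can be hard-wired. Our hard distribution will therefore depend on the scheme.

### 1.1 Contributions

Our main result, Theorem 4.1, concerns $r$ estimators that each keep $b$ bits and use independent random bits. They may be arbitrary and different from one another. The aggregator may inspect all their states and random bits. For small $\varepsilon,\delta$, $L\le\tau\le cm$, and $4\le\Delta\le m/\tau$, counting vertex-disjoint triangles requires total memory

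$$rb=\Omega\left(\min\left\{\frac{Lm}{\tau}\Big(1+\frac{\Delta}{b}\Big),\ m\sqrt{\frac L\tau}\right\}\right).$$

Within this parameter range, there are three consequences.

- **Neighborhood sampling is a nearly optimal coarse estimator.** If $\Delta\le\sqrt{\tau/L}$, the number of $O(\log m)$-bit estimators in [TPT13] can be reduced by at most a factor $O(\log^2m)$. This holds jointly in $m,\Delta,\tau,\varepsilon,\delta$. For constant accuracy, $\tau=m^{2/3}$, and $\Delta=\Theta(m^{1/3})$, such estimators need $\tilde\Omega(m^{2/3})$ bits in total, while one sequential algorithm needs $\tilde O(m^{1/3})$.
- **Independent processors pay a factor $\sqrt p$.** For constant accuracy, $\Delta=\lfloor m/\tau\rfloor$, and $p\le\min\{\tau,(m/\tau)^2\}$, the optimal total memory of $p$ independent processors is $\tilde\Theta(\sqrt p\cdot m/\tau)$. Corollary 5.3 extends this to triangles that share vertices.
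- **Both terms are attained.** For constant accuracy and $b$ at least polylogarithmic, the bound is tight up to logarithms and the trivial bound $rb\ge b$, on graphs in which every edge has an endpoint of degree at most two.

The theorem also tolerates a large deterministic shared summary and a short shared seed. It gives no separation once the estimators share about $\log\tau$ random bits.

The main tool is Lemma 4.2. It bounds what an aggregator can predict by the sum of what the individual estimators can predict, plus a small error, provided the target is unbiased given a sample of earlier runs.

### 1.2 Related Work

Streaming triangle counting began with Bar-Yossef et al. [BKS02]. Let $\Delta_E$ and $\Delta_V$ be the largest numbers of triangles on an edge and on a vertex. Braverman et al. [BOV13] proved an $\Omega(m\Delta_E/\tau)$ space bound, and Kallaugher and Price [KP17] proved $\Omega(m\sqrt{\Delta_V}/\tau)$. The algorithm of [JK21] matches their sum up to a logarithm. Sawettamalya and Yu [SY26] recently proved $\Omega(\min\{m,mn/(\varepsilon^2\tau)\})$ on $n$-vertex graphs for a range of $\tau$. These bounds hold for all algorithms, so they cannot separate independent estimators from [JK21]. Kallaugher et al. [KKP18] proved an $\Omega(m/\tau^{2/3})$ bound for a different restricted class, linear sketches.

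In the parallel setting, Wang et al. [WJQ+18] showed that correlating the processors' samples reduces the variance of particular estimators. We know of no earlier separation for triangle counting that covers all independent estimators and all aggregators.

Several of our ingredients are known. The graphs are a variant of the hub construction of [KP17], which builds on the parity bounds of Gavinsky et al. [GKKRW07]. Babai and Kimmel [BK97] replaced a private-coin message by a sample of messages. Acharya et al. [ACT20] chose hard distributions depending on a private-coin protocol; their players hold independent samples, whereas our estimators all see the same input. We also use Marton's coupling [Mar86] and a first-order expansion in the style of von Mises [Mis47].

## 2 Preliminaries and Notation

Graphs are simple, and each edge arrives once. Vertex names come from $[n]$, where $2m\le n\le\mathrm{poly}(m)$. A tilde hides factors polynomial in $\log m$. We write $\tau(G)$ for the number of triangles of $G$.

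Let $\mathcal G=\mathcal G(m,\tau,\Delta,\nu)$ be the class of graphs with at most $m$ edges, at least $\tau$ triangles, and maximum degree at most $\Delta$, in which each edge lies in at most one triangle and each vertex in at most $\nu$. Thus $\nu=1$ means that the triangles are vertex-disjoint. Let $\mathcal G_0\subseteq\mathcal G$ contain the graphs in which every edge has an endpoint of degree at most two.

Algorithms know the parameters. Throughout, $c=2^{-34}$ (we do not optimize constants), $m,\tau,\Delta,\nu,\Lambda$ are integers, and

$$0<\varepsilon\le\tfrac1{16},\quad 0<\delta\le\tfrac1{64},\quad L\le\tau\le cm,\quad 1\le\nu\le\tau,\quad 4\le\Delta\le\frac{m\nu}{\tau},\quad 1\le\Lambda\le\frac\tau L. \tag{1}$$

We write $\|F\|^2=\mathbb E F^2$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. A random sign with mean $\beta$ has relative entropy between $\beta^2/2$ and $\beta^2$ with respect to a fair sign.

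**Cost Model.** An **$(r,b,\Lambda)$-scheme** has a shared seed $\sigma$, uniform in $[\Lambda]$, and random tapes $\omega_1,\dots,\omega_r$ of any finite length. These are mutually independent. The case $\Lambda=1$ is that of fully independent estimators.

Estimator $i$ reads $\sigma$, $\omega_i$, and every batch of the stream. It has unlimited time and scratch space within a batch, and keeps $b\ge1$ bits between batches. The scheme may also maintain a **common summary** of at most $cm$ bits, readable by all estimators. Each new summary is a deterministic function of the previous summary and the batch. At the end, a possibly randomized **aggregator** sees the seed, the summary, and all tapes and states, and outputs an estimate.

Both bulk algorithms of [TPT13] fit this model with $\Lambda=1$ and $b=O(\log m)$. Their coordinated algorithm shares work within a batch, but its estimators remain independent. More generally, $p$ processors that run arbitrary streaming algorithms with independent coins form a $(p,b,1)$-scheme.

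## 3 Technical Background

### 3.1 Hubs and Probes

Set

$$T=4\tau,\quad d=\min\Big\{\Delta,\Big\lfloor\frac{m\nu}{32\tau}\Big\rfloor\Big\},\quad \nu'=\min\{\nu,\lfloor d/4\rfloor\},\quad h=\Big\lfloor\frac m{2d}\Big\rfloor,\quad N=hd.$$

By (1), we have $\max\{4,\Delta/64\}\le d\le m/32$ and $m/4\le N\le m/2$. Also $h\nu'\ge\min\{m\nu/(4d),m/32\}\ge2T$.

There are $h$ **hubs**, each owning $d$ of the coordinates in $[N]$. Each coordinate $u$ has two **leaves**, $(u,+1)$ and $(u,-1)$. Let $\mathcal P$ be the set of unordered pairs of distinct coordinates with the same hub, so $|\mathcal P|\le Nd/2$. For $t=\{u,w\}\in\mathcal P$, write $\chi_t(x)=x_ux_w$.

The stream has two batches.

1. The first is given by $X\in\{\pm1\}^N$. For every $u$, it joins the hub of $u$ to the leaf $(u,X_u)$.
2. The second is given by **probes** $t_1,\dots,t_T\in\mathcal P$ and **labels** $\ell_1,\dots,\ell_T\in\{\pm1\}$. For $t_j=\{u,w\}$, it joins $(u,z)$ to $(w,z\ell_j)$ for both signs $z$.

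A pair is **available** if neither coordinate occurs in an earlier probe and its hub has fewer than $\nu'$ earlier probes. We always draw $t_j$ uniformly from the available pairs, using fresh randomness.

**Claim 3.1.** *Given the earlier probes, $t_j$ equals any particular pair with probability at most $16/(Nd)$ and contains any particular coordinate with probability at most $16/N$. The resulting graph satisfies*

$$\tau(G)=|\{j:\ell_j=\chi_{t_j}(X)\}|,$$

*and it belongs to $\mathcal G_0$ whenever $\tau(G)\ge\tau$.*

*Proof.* At most $T/\nu'\le h/2$ hubs have $\nu'$ probes. Every other hub has at least $d/2+2$ unused coordinates, hence at least $d^2/8$ available pairs. So at least $Nd/16$ pairs are available, and each coordinate lies in fewer than $d$ of them.

The second batch is a matching on the leaves, so each triangle consists of a hub and one second-batch edge. Probe $j$ creates one triangle if $\ell_j=\chi_{t_j}(X)$ and none otherwise. These triangles are edge-disjoint, and each vertex lies in at most $\nu'$ of them. Hubs have degree $d$ and leaves have degree at most two. There are $N+2T\le m$ edges and $h+2N\le2m$ vertices. ∎

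### 3.2 Analytic Primitives

We use three standard tools. The first two are proved in Appendix A in the form that we need.

**Lemma 3.2** (after [Mar86]). *Let $X$ be uniform on $\{\pm1\}^N$ and jointly distributed with $V$. From $(X,V)$ and fresh coins, one can generate a uniform string $X'$ that is independent of $V$ and has expected Hamming distance at most $\sqrt{N\,I(X;V)/2}$ from $X$.*

**Lemma 3.3** (after [GKKRW07]). *Let $X$ be uniform on $\{\pm1\}^N$ and jointly distributed with a variable $V$ that takes at most $2^b$ values, where $b\ge1$. Then*

$$\sum_{t\in\mathcal P}\big\|\mathbb E[\chi_t(X)\mid V]\big\|^2\le72\,b\min\{b,d\}.$$

The third is the **Efron–Stein decomposition** ([ES81]; see [OD14, Chapter 8]). A function $\Phi$ of $r$ independent finite random variables can be written as $\sum_{S\subseteq[r]}\Phi_S$. The term $\Phi_S$ depends only on the arguments in $S$ and averages to zero over any one of them. Moreover, $\Phi_\emptyset=\mathbb E\Phi$ and $\sum_S\mathbb E\Phi_S^2=\mathbb E\Phi^2$.

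## 4 The Lower Bound

This section proves the following theorem.

**Theorem 4.1.** *Assume (1). If an $(r,b,\Lambda)$-scheme gives an $(\varepsilon,\delta)$-approximation of $\tau(G)$ on every two-batch stream of every graph $G\in\mathcal G_0$, then*

$$rb\ \ge\ c\cdot\min\left\{\frac{Lm}{\tau}\Big(1+\frac\Delta b\Big),\ m\sqrt{\frac{L}{\Lambda\tau}}\right\}.$$

### 4.1 Proof Overview

Fix such a scheme, and assume that $rb<cm\sqrt{L/(\Lambda\tau)}$. We will derive the first bound in the minimum. Put

$$K=\Big\lceil 2^9\sqrt{\tau/(L\Lambda)}\Big\rceil,\qquad\text{so that}\qquad K\ge4\quad\text{and}\quad\Lambda Krb\le2^{10}cm. \tag{2}$$

Let $Z_i$ consist of the tape of estimator $i$ and its state after the first batch. We call $Z=(\sigma,Z_1,\dots,Z_r)$ a **run** on $X$. Given $X$ and $\sigma$, the $Z_i$ are independent; denote their laws by $\mu_{X,\sigma,i}$.

A **rehearsal** on $X$ is a family $W=(W_{\sigma,i,k})$ of independent samples $W_{\sigma,i,k}\sim\mu_{X,\sigma,i}$, one for each $\sigma\in[\Lambda]$, $i\in[r]$, and $k\in[K]$. In other words, every estimator is tried $K$ times under every seed.

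By (2), a rehearsal reveals only a small fraction of the information in $X$. The adversary can therefore find a string near $X$ about which the rehearsal knows nothing, and take a label from that string. The label is usually correct for $X$, yet the real run can barely predict it. The proof has three steps.

**Step 1:** Separate the estimators' contributions to any prediction.

**Step 2:** Use rehearsals to plant extra triangles.

**Step 3:** Show that the planted labels look nearly uniform.

### 4.2 Step 1: Separate the Estimators

**Lemma 4.2.** *Let $X,Y,W,Z,F$ be finite random variables with $|F|\le1$, and let $K\ge4$. Suppose that, given $(X,Y)$, the variable $Z$ is a run on $X$, the variable $W$ is a rehearsal on $X$, and $Z$ is independent of $(W,F)$. If $\mathbb E[F\mid W,Y]=0$, then*

$$\big\|\mathbb E[F\mid Z,Y]\big\|^2\ \le\ 3\sum_{i=1}^r\big\|\mathbb E[F\mid W,Y,\sigma,Z_i]\big\|^2+\frac{2}{K^2\Lambda}.$$

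*Proof.* Let $\Phi=\mathbb E[F\mid Z,Y]$ and $\gamma=\|\Phi\|$, so that $\gamma^2=\mathbb E[F\Phi]$. Let $\beta^2$ denote the sum over $i$ in the statement. For fixed $(Y,\sigma)$, regard $\Phi$ as a function of the $r$ arguments $Z_1,\dots,Z_r$.

We approximate $\Phi$ by terms that each involve at most one real estimator. Define

$$U=K^{-r}\sum_{k_1,\dots,k_r\in[K]}\Phi(W_{\sigma,1,k_1},\dots,W_{\sigma,r,k_r}).$$

Let $U^i$ be the same average with $Z_i$ as the $i$th argument, and put $D_i=U^i-U$. Then $U$ is a function of $(W,Y,\sigma)$, and $D_i$ is a function of $(W,Y,\sigma,Z_i)$. The approximation is $U+\sum_iD_i$.

*Size of the terms.* Condition on $(X,Y,\sigma)$. Take the Efron–Stein decomposition of $\Phi$ under $\prod_i\mu_{X,\sigma,i}$, and let $w_S$ be the second moment of $\Phi_S$. Define $U_S$ and $U_S^i$ like $U$ and $U^i$, with $\Phi_S$ in place of $\Phi$. Then

$$U=\sum_SU_S,\qquad D_i=\sum_{S\ni i}(U_S^i-U_S).$$

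An evaluation of $\Phi_S$ and an evaluation of $\Phi_{S'}$ are orthogonal unless $S=S'$ and they use the same sample in every position of $S$. Indeed, in any other case some sample occurs in just one factor, and averaging over it gives zero.

It follows that $U_S$ has second moment $w_SK^{-|S|}$ and that, for $i\in S$, $U_S^i$ has second moment $w_SK^{1-|S|}$. It also follows that all the terms in each of the two expansions above are mutually orthogonal. Since $jK^{1-j}\le1$ for $j\ge1$,

$$\sum_i\mathbb E[D_i^2\mid X,Y,\sigma]=\Big(1+\frac1K\Big)\sum_S|S|K^{1-|S|}w_S\le\frac54\sum_Sw_S.$$

Removing the conditioning gives

$$\sum_i\|D_i\|^2\le\tfrac54\gamma^2. \tag{3}$$

*Error of the approximation.* Fix $(X,Y,W,\sigma)$ and average over $Z_1,\dots,Z_r$. This turns $\Phi$ into $\Phi_\emptyset$ and sends each $U_S^i$ with $i\in S$ to zero. So the average of $U+\sum_iD_i-\Phi$ is

$$R_\sigma=\sum_S(1-|S|)U_S-\Phi_\emptyset=\sum_{|S|\ge2}(1-|S|)U_S.$$

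The terms of order zero and one have cancelled. Since $(j-1)^2K^{-j}\le K^{-2}$ for $j\ge2$ and $K\ge4$, the second moment of $R_\sigma$ given $(X,Y)$ is at most $K^{-2}\,\mathbb E[\Phi^2\mid X,Y,\sigma]$.

Given $(X,Y)$, the variables $R_1,\dots,R_\Lambda$ have mean zero and use disjoint parts of $W$, so they are independent. Their average $R$ therefore satisfies

$$\|R\|^2\le\frac{\gamma^2}{K^2\Lambda}. \tag{4}$$

*Putting them together.* Given $(X,Y,W,F)$, the variable $Z$ is still a run on $X$. Hence $\mathbb E[U+\sum_iD_i-\Phi\mid X,Y,W,F]=R$, and

$$\gamma^2=\mathbb E[FU]+\sum_i\mathbb E[FD_i]-\mathbb E[FR].$$

The first term vanishes, because $\sigma$ is independent of $(F,W,Y)$ and $\mathbb E[F\mid W,Y]=0$. In the $i$th summand, we may replace $F$ by $\mathbb E[F\mid W,Y,\sigma,Z_i]$. Cauchy–Schwarz, (3), and (4) now give

$$\gamma^2\le\sqrt{5/4}\,\beta\gamma+\frac{\gamma}{K\sqrt\Lambda}.$$

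Thus $\gamma^2\le\frac52\beta^2+2/(K^2\Lambda)$. ∎

### 4.3 Step 2: Plant Triangles

We define two distributions on streams. In both, $X$ is uniform and the probes are drawn as in Section 3.1. Let $Y_0$ be the common summary after the first batch, and let $Y_j=(Y_{j-1},t_j,\ell_j)$.

Under the **null distribution** $Q$, the labels are independent fair signs.

Under the **planted distribution** $P$, put $\theta=16\varepsilon\le1$. For $j=1,\dots,T$, do the following with fresh randomness.

1. Draw a rehearsal $W^j$ on $X$.
2. Apply Lemma 3.2 with $V=(W^j,Y_{j-1})$ to obtain a uniform string $X^j$ independent of $V$.
3. Draw the probe $t_j$ and a sign $\xi_j$ with mean $\theta$.
4. Set $\ell_j=\xi_j\,\chi_{t_j}(X^j)$.

Under both distributions, the scheme then runs on the stream with its own seed and tapes, which are independent of everything above. Let $Z$ be this real run.

**Lemma 4.3.** *Under $Q$, we have $|\tau(G)-2\tau|\le2\varepsilon\tau$ with probability at least $1-\delta$. Under $P$, we have $\tau(G)\ge2\tau(1+4\varepsilon)$ with probability at least $3/4$.*

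*Proof.* Under $Q$, the count is binomial with parameters $4\tau$ and $1/2$. By Hoeffding's inequality and $\tau\ge L$, the failure probability is at most $2e^{-2\varepsilon^2\tau}\le2\delta^2\le\delta$.

Under $P$, expand $I(X;W^j,Y_{j-1})$ by the chain rule. Reveal the components of $Y_{j-1}$ in order, then the tapes of $W^j$, then its states. The probes and tapes contribute zero. The summary, labels, and states occupy at most $cm+T+\Lambda Krb$ bits. By (1) and (2),

$$I(X;W^j,Y_{j-1})\le2^{11}cm\le2^{-17}N.$$

So $X^j$ and $X$ differ in at most $N/512$ coordinates in expectation.

Let $e_j=\chi_{t_j}(X^j)\chi_{t_j}(X)$. Given the earlier probes, $t_j$ is independent of $(X,X^j)$. Claim 3.1 therefore gives

$$\Pr[e_j=-1]\le\frac{16}N\cdot\frac N{512}=\frac1{32}.$$

By Markov's inequality, $\sum_je_j\ge T/2$ with probability at least $7/8$.

The sign $\xi_j$ is independent of $e_j$ and of all earlier rounds. Hence the variables $(\xi_j-\theta)e_j$ are uncorrelated, with mean zero and variance at most one. By Chebyshev's inequality, their sum is below $-\theta T/4$ with probability at most $16/(\theta^2T)=1/(64\varepsilon^2\tau)\le1/8$.

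Outside these two bad events,

$$\tau(G)=\sum_j\frac{1+\xi_je_j}2\ge\frac T2+\frac{\theta T}8=2\tau(1+4\varepsilon).\qquad∎$$

### 4.4 Step 3: Hide the Labels

The scheme's output is determined by the **view** $(Z,Y_T)$ and the aggregator's coins, since the view suffices to simulate the second batch. Let $\bar P$ and $\bar Q$ be the laws of the view under $P$ and $Q$.

**Lemma 4.4.**

$$\mathrm{KL}(\bar P\,\|\,\bar Q)\le\theta^2T\left(\frac{2^{12}\,rb\min\{b,d\}}{Nd}+\frac{16}{K^2\Lambda}\right).$$

*Proof.* The pair $(Z,Y_0)$ has the same law under both distributions. So does $t_j$ given $(Z,Y_{j-1})$. Thus only the labels contribute to the chain rule for relative entropy.

Under $P$, put $B_{j,t}=\mathbb E[\chi_t(X^j)\mid Z,Y_{j-1}]$. Since $t_j$ and $\xi_j$ are drawn with fresh randomness, the mean of $\ell_j$ given $(Z,Y_{j-1},t_j)$ is $\theta B_{j,t_j}$. By Claim 3.1, label $j$ contributes at most

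$$\theta^2\,\mathbb E B_{j,t_j}^2\le\frac{16\theta^2}{Nd}\sum_{t\in\mathcal P}\|B_{j,t}\|^2. \tag{5}$$

Apply Lemma 4.2 with $Y=Y_{j-1}$, $W=W^j$, and $F=\chi_t(X^j)$. Its hypotheses hold for three reasons. The rehearsal is fresh. The real run is independent of the adversary's variables given $X$. Finally, $X^j$ is uniform given $(W^j,Y_{j-1})$.

The string $X^j$ stays uniform if we also condition on the real seed $\sigma$ and tape $\omega_i$. The rest of $Z_i$ takes at most $2^b$ values. Lemma 3.3, applied conditionally, gives

$$\sum_{t\in\mathcal P}\big\|\mathbb E[\chi_t(X^j)\mid W^j,Y_{j-1},\sigma,Z_i]\big\|^2\le72\,b\min\{b,d\}$$

for each $i$. Summing Lemma 4.2 over the at most $Nd/2$ pairs, we obtain

$$\sum_{t\in\mathcal P}\|B_{j,t}\|^2\le216\,rb\min\{b,d\}+\frac{Nd}{K^2\Lambda}.$$

Substitute this into (5) and sum over $j$. ∎

### 4.5 Cost Analysis

Let $E$ be the event that the output exceeds $2\tau(1+\varepsilon)^2$. In both typical cases of Lemma 4.3, the graph has at least $\tau$ triangles and so lies in $\mathcal G_0$. Correctness of the scheme gives $Q(E)\le2\delta$. Since $(1-\varepsilon)(1+4\varepsilon)>(1+\varepsilon)^2$, it also gives $P(E)\ge3/4-\delta\ge1/2$. By data processing and $\delta\le1/64$,

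$$\mathrm{KL}(\bar P\,\|\,\bar Q)\ge P(E)\ln\frac1{Q(E)}-\ln2\ge\frac12\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta.$$

We combine this with Lemma 4.4 and $\theta^2T=2^{10}\varepsilon^2\tau$ to get

$$\frac L\tau\le\frac{2^{24}\,rb\min\{b,d\}}{Nd}+\frac{2^{16}}{K^2\Lambda}.$$

By the choice of $K$, the last term is at most $L/(4\tau)$. Using $N\ge m/4$ and $d\ge\Delta/64$, we conclude that

$$rb\ge2^{-25}\frac{LN}\tau\max\Big\{1,\frac db\Big\}\ge2^{-34}\frac{Lm}\tau\Big(1+\frac\Delta b\Big).$$

This proves Theorem 4.1. ∎

## 5 Evaluation

We evaluate the bound by comparing it with algorithms. Assumption (1) remains in force.

### 5.1 Small Estimators

**Corollary 5.1.** *If $\Delta\le\sqrt{\tau/(L\Lambda)}$, every $(r,b,\Lambda)$-scheme that gives an $(\varepsilon,\delta)$-approximation on $\mathcal G$ has $r\ge cLm\Delta/(\tau b^2)$.*

*Proof.* Both terms of the minimum in Theorem 4.1 are at least $Lm\Delta/(\tau b)$. ∎

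Theorem 3.4 of [TPT13], due to [PTTW13], states that $O(Lm\Delta/\tau)$ independent neighborhood-sampling estimators give an $(\varepsilon,\delta)$-approximation. Each uses $O(\log m)$ bits. For estimators of that size, and in the range of the corollary, this number is optimal within $O(\log^2m)$ even when $\nu=1$.

### 5.2 Scaling with the Number of Processors

For larger estimators, we use the sampling rule of [JK21] with rates chosen to fit the memory.

**Proposition 5.2.** *For every integer $k\ge1$, there is an $(r,b,1)$-scheme that gives an $(\varepsilon,\delta)$-approximation on $\mathcal G$, with*

$$b=O(k\log^3m),\qquad r=O\left(\log\frac1\delta+\frac{Lm}\tau\Big(\frac\Delta{k^2}+\frac{\sqrt\nu}k\Big)\right).$$

*Proof.* Round $m,k,\Delta,\sqrt\nu$ up to powers of two; we still have $\Delta\le m$. If $k\ge m$, one estimator stores the graph. Otherwise put

$$q=\max\big\{k/m,\ \min\{k/\Delta,\nu^{-1/2}\}\big\},\qquad a=\frac k{mq}.$$

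Then $a,q\le1$ and $q\Delta\le k$.

Each estimator selects vertices with probability $a$, using its own $\kappa$-wise independent hash function with $\kappa=\Theta(\log m)$. It keeps a list of edges for each selected vertex. When an edge arrives, the estimator increments a counter once for each list containing two edges that form a triangle with it. It then appends the edge to the list of each selected endpoint, independently with probability $q$. Its estimate is the counter divided by $aq^2$.

*Accuracy.* Each triangle is counted with probability $aq^2$, so the estimate is unbiased. Call the vertex common to a triangle's first two edges its apex. Triangles are edge-disjoint, so two of their indicators have covariance $a(1-a)q^4$ if the apexes coincide, and zero otherwise. The variance divided by $\tau(G)^2$ is therefore at most

$$\frac1{aq^2\tau}+\frac{\nu(1-a)}{a\tau}\le\frac m\tau\Big(\frac\Delta{k^2}+\frac{2\sqrt\nu}k\Big)=:\mathcal V.$$

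Here we used $1/q\le\Delta/k+\sqrt\nu$ and the fact that either $a=1$ or $q\le\nu^{-1/2}$.

*Memory.* Imagine all list coins tossed in advance, and let $n_v$ count the successes at $v$. Put $k'=Ck\log m$ for a large constant $C$. By Chernoff bounds, except with probability $m^{-6}$, every $n_v$ is at most $k'$ and $\sum_vn_v\le2mqk'/k$.

Fix such coins. Let $z_v=n_v/k'$ if $v$ is selected, and $z_v=0$ otherwise. These variables lie in $[0,1]$, are $\kappa$-wise independent, and have total mean at most $2$. If their sum is at least $\kappa$, their $\kappa$th elementary symmetric polynomial is at least $\frac1{\kappa!}\prod_{j=0}^{\kappa-1}(\sum_vz_v-j)\ge1$. That polynomial has mean at most $2^\kappa/\kappa!\le m^{-6}$.

So the lists hold at most $\kappa k'=O(k\log^2m)$ edges, except with probability $2m^{-6}$. An estimator that would exceed this size stops and reports zero.

*Aggregation.* Average groups of $\lceil8\mathcal V/\varepsilon^2\rceil=O(m^2)$ estimators. By Chebyshev's inequality and a union bound over overflows, a group fails with probability at most $1/4$. Output the median of $O(\log(1/\delta))$ groups. ∎

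**Corollary 5.3.** *Let $\varepsilon,\delta$ be constants, $\Delta=\lfloor m\nu/\tau\rfloor$, and $M=m\sqrt\nu/\tau$. For $1\le p\le\min\{\tau/\nu,M^2\}$, the least total memory $pb$ of a $(p,b,1)$-scheme that gives an $(\varepsilon,\delta)$-approximation on $\mathcal G$ is $\tilde\Theta(\sqrt p\,M)$.*

*Proof.* We have $m\Delta/\tau=\Theta(M^2)$ and $m/\sqrt\tau\ge\sqrt p\,M$. Theorem 4.1 gives either $pb^2=\Omega(M^2)$ or $pb=\Omega(m/\sqrt\tau)$. Each implies $pb=\Omega(\sqrt p\,M)$.

Conversely, Proposition 5.2 with $k=\lceil M/\sqrt p\rceil$ uses $O(p)$ estimators of $\tilde O(M/\sqrt p)$ bits. Place $O(1)$ of them on each processor. ∎

### 5.3 Pooling the States

The second term of Theorem 4.1 reflects a real gain from inspecting the estimators' states.

**Proposition 5.4.** *For constant $\varepsilon,\delta$ and $1\le k\le m/\sqrt\tau$, there is an $(r,b,1)$-scheme that gives an $(\varepsilon,\delta)$-approximation on $\mathcal G_0$, with $b=O(k\log^2m)$ and $r=O(m/(k\sqrt\tau))$.*

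*Proof.* Take $r=\lceil Cm/(k\sqrt\tau)\rceil$ for a large constant $C$. Each estimator samples edges independently with probability $k/m$. With each sampled edge, it stores the next edge to arrive at each endpoint, and it records the arrival times of all stored edges. By a Chernoff bound, with probability $1-O(m^{-5})$ no estimator exceeds a cap of $O(k\log m)$ samples.

Each edge is sampled by some estimator with probability $\rho=1-(1-k/m)^r$, independently of the other edges. Moreover, $\rho\ge x/(1+x)$ for $x=C/\sqrt\tau$.

In $\mathcal G_0$, the last edge of a triangle has an endpoint of degree two, which it shares with an earlier edge of the triangle. So the aggregator sees every triangle whose first two edges were sampled. The number of such triangles is binomial with parameters $\tau(G)$ and $\rho^2$. Dividing by $\rho^2$ gives an unbiased estimate with relative variance at most $(\rho^{-2}-1)/\tau\le3/C$. Chebyshev's inequality completes the proof. ∎

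Take $\nu=\Lambda=1$, constant $\varepsilon,\delta$, and $b$ at least a sufficiently large multiple of $\log^3m$. Theorem 4.1 and the two propositions then determine the optimal total memory on $\mathcal G_0$:

$$\tilde\Theta\left(b+\min\Big\{\frac m\tau\Big(1+\frac\Delta b\Big),\ \frac m{\sqrt\tau}\Big\}\right).$$

## 6 Conclusion

In the range we studied, small independent estimators must pay the factor $\Delta$ of neighborhood sampling, even on graphs where a sequential algorithm avoids it. A polynomial improvement requires larger estimators or correlated random choices.

Two questions remain open. On the full class $\mathcal G$, we do not know the optimal memory when the second term of Theorem 4.1 is the smaller one. We also do not know whether processors with unlimited shared randomness, but no shared memory, can match [JK21].

## A Proofs of the Primitives

**Proof of Lemma 3.2.** For $u=1,\dots,N$, let $\beta_u=\mathbb E[X_u\mid V,X_{<u}]$. If $X_u$ has the sign of $\beta_u$, flip it with probability $|\beta_u|/(1+|\beta_u|)$; otherwise keep it. Call the result $X'_u$.

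Given $(V,X_{<u})$, the string $X'_{<u}$ is independent of $X_u$. So given $(V,X_{<u},X'_{<u})$, the sign $X'_u$ is fair and differs from $X_u$ with probability $|\beta_u|/2$. Hence $X'$ is uniform and independent of $V$.

By the chain rule, $\sum_u\mathbb E\beta_u^2/2\le I(X;V)$. By Cauchy–Schwarz, the expected distance $\frac12\sum_u\mathbb E|\beta_u|$ is at most $\sqrt{N\,I(X;V)/2}$. ∎

**Proof of Lemma 3.3.** We use the hypercontractive inequality [OD14, Chapter 9]: for $f:\{\pm1\}^N\to\mathbb R$ and $0\le\rho\le1$,

$$\sum_S\rho^{|S|}\hat f(S)^2\le\big(\mathbb E|f|^{1+\rho}\big)^{2/(1+\rho)}.$$

Fix a value $v$ of probability $\alpha_v>0$, and let $f(x)=\Pr[V=v\mid X=x]$. Then $\mathbb E[\chi_t(X)\mid V=v]=\hat f(t)/\alpha_v$. Since $0\le f\le1$, the right side above is at most $\alpha_v^{2/(1+\rho)}\le\alpha_v^{2-2\rho}$. Taking $\rho=1/(1+\ln(1/\alpha_v))$ gives

$$\sum_{t\in\mathcal P}\mathbb E[\chi_t(X)\mid V=v]^2\le\rho^{-2}\alpha_v^{-2\rho}\le e^2\big(1+\ln(1/\alpha_v)\big)^2.$$

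For $y\ge0$, we have $\Pr[\ln(1/\alpha_V)>b\ln2+y]\le e^{-y}$. Hence $\|\ln(1/\alpha_V)\|\le b\ln2+\sqrt2$. Averaging over $V$ bounds the sum in the lemma by $e^2(1+\sqrt2+b\ln2)^2\le72b^2$.

For the other bound, number each hub's coordinates $0,\dots,d-1$, and color the pair $\{u,w\}$ by $u+w\bmod d$. Each color class, taken over all hubs, is a matching, so its parities are independent fair signs. Summing over one class,

$$\sum_t\big\|\mathbb E[\chi_t(X)\mid V]\big\|^2\le2\sum_tI(\chi_t(X);V)\le2I(X;V)\le2b.$$

There are $d$ classes, so the full sum is also at most $2bd$. ∎
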